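# A SHORT PROOF OF THE DOMINATION THEOREMS FOR TRUNCATED ESTIMATORS OF A BOUNDED NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Let $X\sim\mathcal N(\theta,1)$ with $|\theta|\le m$, where $m>0$ is known, and let the loss be squared error. We show that the truncation of $X$ to $[-c,c]$, $0\le c<m$, dominates the maximum likelihood estimator (mle) if and only if its risk is no larger at the single point $\theta=m$. The proof rests on one elementary inequality. The theorems of Dou and van Eeden on the Charras dominators and on the trivial estimator then follow in a few lines each, the first with a necessary and sufficient condition added. Their results on the Moors and the Charras–van Eeden estimators also receive short direct proofs.

**Key-Words:**

- *bounded normal mean; domination; inadmissibility; squared-error loss; truncated estimators.*

**AMS Subject Classification:**

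- 62F10, 62F30, 62C15.

## 1. INTRODUCTION

We observe $X\sim\mathcal N(\theta,1)$, know that $\theta\in[-m,m]$, and wish to improve on the maximum likelihood estimator (mle) of $\theta$ for squared-error loss.

Casella and Strawderman (1981) show that $m\tanh(mX)$ is such an improvement when $m\le1$. General ways of improving on estimators which reach the boundary of the parameter space are due to Charras (1979), to Moors (1981) and to Charras and van Eeden (1991). Perron (2003) studies such dominators for a binomial parameter. Sufficient conditions for Bayes estimators to dominate the mle are obtained by Marchand and Perron (2001) for a normal mean in a ball, and by Marchand, Ouassou, Payandeh and Perron (2008) for symmetric location families. Kortbi and Marchand (2012) treat truncated linear estimators by means of Stein's identity, sign changes and conditional risks.

Our starting point is Dou and van Eeden (2009), the opening article of *REVSTAT* **7**(3), referred to below as DvE. Its main domination results are Theorem 2.4, which gives an explicit class of Charras dominators of the mle, and Theorem 2.5, which determines when the constant $0$ dominates the mle. The proofs in DvE are the simplest earlier ones known to us. They use closed forms for the risks and a study of an auxiliary function through its first two derivatives, followed by a separate argument for each theorem.

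We derive both theorems from one endpoint criterion. Two ideas are kept from earlier work. Differentiating in the truncation level comes from Charras's proof as presented in DvE; in integrated form it is akin to the method of Kubokawa (1994). The role of $\theta=m$ as the worst case is also present in DvE, both for infinitesimal changes of the truncation level and for the constant estimator. The new step is inequality (A.2), which handles every truncation level at once and needs no study of the auxiliary function.

For completeness we also prove Theorems 2.2 and 2.3 of DvE. Their remaining result, Theorem 2.1, rewrites the formulas defining a Bayes estimator and is not considered here.

The estimators and the theorems are in Section 2. Section 3 compares the arguments and the conclusions with those of DvE. Appendix A contains the proofs, none of which relies on a result from the cited papers.

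## 2. THE ESTIMATORS

Throughout, $X\sim\mathcal N(\theta,1)$ with $|\theta|\le m$, estimators take their values in $[-m,m]$, and $R(\theta,\delta)=E_\theta(\delta(X)-\theta)^2$. One estimator dominates another if its risk is nowhere larger on $[-m,m]$ and somewhere smaller. We write $Z$ for a standard normal variable, $\Phi$ for its distribution function and $\phi$ for its density. As in DvE, put
$$
g(x)=2x\,\Phi(-x),\qquad u(x)=(x^2-1)\,\Phi(-x)-x\,\phi(x).
$$

### The truncated estimators

For $0\le c\le m$ let
$$
\delta_c(X)=\max\{-c,\min(X,c)\}.
$$
The mle is $\delta_m$.

**Theorem 2.1.** *Let $0\le c<m$. Then $\delta_c$ dominates the mle if and only if $R(m,\delta_c)\le R(m,\delta_m)$.*

### Charras's dominators

These are the estimators $\delta_{m-\varepsilon}$. Part (i) of the next theorem is Theorem 2.4 of DvE.

**Theorem 2.2.** *Let $\psi_m(x)=g(2m-x)+g(x)-2x$.*

(i) *The function $\psi_m$ has exactly one real root $\varepsilon_m$. This root lies in $(0,m)$, and $\delta_{m-\varepsilon}$ dominates the mle whenever $0<\varepsilon\le\varepsilon_m$.*

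(ii) *For $0<\varepsilon\le m$, the estimator $\delta_{m-\varepsilon}$ dominates the mle if and only if $\int_0^\varepsilon\psi_m(x)\,dx\ge0$.*

### The trivial estimator

This is $\delta_0\equiv0$. The following is Theorem 2.5 of DvE.

**Theorem 2.3.** *The equation $u(2m)+1/2-m^2=0$ has exactly one positive root $m_1$, and $\delta_0$ dominates the mle if and only if $0<m\le m_1$.*

DvE compute $m_1\approx0.5204372$.

### Moors' estimator

Projecting the mle onto $[-m\tanh(m|X|),\,m\tanh(m|X|)]$ gives
$$
\delta^{\rm mr}(X)=\operatorname{sgn}(X)\,\min\{|X|,\;m\tanh(m|X|)\}. \tag{2.1}
$$
Theorem 2.2 of DvE identifies the smaller of the two terms.

**Theorem 2.4.**

(i) *If $m\le1$, then $\delta^{\rm mr}(X)=m\tanh(mX)$.*

(ii) *If $m>1$, then $x=m\tanh(mx)$ has exactly one positive root $\xi(m)$. It satisfies $r(m)<\xi(m)<m$, where $r(m)=m^{-1}\ln\bigl(m+\sqrt{m^2-1}\bigr)$. Further, $\delta^{\rm mr}(X)$ equals $X$ for $|X|<\xi(m)$ and $m\tanh(mX)$ otherwise.*

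### The Charras–van Eeden estimators

For $\varepsilon',\varepsilon''>0$ with $\varepsilon'+\varepsilon''\le2m$, let
$$
\delta^{\rm cve}(X)=\begin{cases}-m+\varepsilon'&\text{if }X\le-m\\ X&\text{if }-m<X<m\\ m-\varepsilon''&\text{if }X\ge m.\end{cases}
$$
The following is Theorem 2.3 of DvE.

**Theorem 2.5.** *Each estimator $\delta^{\rm cve}$ is inadmissible.*

## 3. COMPARISONS

1. DvE base their two domination theorems on three lemmas. Lemma A.2 gives the risk functions, Lemma A.3 describes the shapes of $g$, $g'$ and $g''$, and Lemma A.4 minimizes the derivative of the risk with respect to the truncation level and locates $\varepsilon_m$. The proofs of the first two are omitted there. A further concavity argument in $\theta$ and a sign analysis in $m$ are needed for $\delta_0$. Here all the work in $\theta$ is done by (A.1) and (A.2), and the analysis in $m$ is replaced by dividing by $m^2$.

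2. The proof of Theorem 2.1 uses only that $\Phi$ is continuous and strictly increasing, with $\Phi(-x)=1-\Phi(x)$. The criterion for $\delta_c$ to dominate $\delta_m$ therefore holds whenever $X-\theta$ has a fixed symmetric, everywhere positive density. Moments, unimodality and a monotone likelihood ratio are not needed.

3. Since $\psi_m>0$ on $[0,\varepsilon_m)$, Theorem 2.2(ii) shows that, for every $m$, domination continues on an interval beyond the bound $\varepsilon_m$ of DvE.

4. DvE deduce the inadmissibility of $\delta^{\rm cve}$ from a general necessary condition of Brown (1986), and report that they found no dominator. Section A.5 obtains one by adding a small step function.

5. In item 11 of their Section 3, DvE ask whether $\delta^{\rm mr}$ always dominates $\delta_c$ with $c=m-\varepsilon_m$. It does not when $m$ is sufficiently small. With $p=\Phi(m-c)$ and $q=\Phi(-m-c)$, formula (A.3) gives $(m+c)q=(m-c)p$, so $c=m(p-q)/(p+q)$. Now $p-q\le2m\phi(0)$, and $p+q\to1$ as $m\to0$. Since $R(0,\delta_c)\le c^2$, we get $\limsup_{m\to0}R(0,\delta_c)/m^4\le2/\pi$. But for $m\le1$ we have $R(0,\delta^{\rm mr})/m^4=E[\tanh^2(mZ)/m^2]$, which tends to $1$ by dominated convergence.

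## APPENDIX

## A. PROOFS OF THE RESULTS IN SECTION 2

### A.1. Proof for the truncated estimators

**Proof of Theorem 2.1:** The condition is clearly necessary. For sufficiency, put $\Delta(\theta)=R(\theta,\delta_m)-R(\theta,\delta_c)$ and suppose that $\Delta(m)\ge0$.

For fixed $x$, the loss $(\delta_t(x)-\theta)^2$ is continuous in $t$. For $t\ne|x|$ its derivative is $2(t+\theta)1_{\{x<-t\}}+2(t-\theta)1_{\{x>t\}}$. Integrating over $t\in[c,m]$ and taking expectations gives
$$
\Delta(\theta)=\int_c^m\bigl[g(t+\theta)+g(t-\theta)\bigr]dt
=\int_{c+\theta}^{m+\theta}g(y)\,dy+\int_{c-\theta}^{m-\theta}g(y)\,dy. \tag{A.1}
$$
So $\Delta$ is even. It is positive on $[0,c]$, because $g>0$ on $(0,\infty)$.

For $c<\theta\le m$, differentiating the limits of integration gives
$$
\begin{aligned}
\tfrac12\Delta'(\theta)={}&(m+\theta)\,\Phi(-m-\theta)\\
&-\bigl[(c+\theta)\,\Phi(-c-\theta)+(m-\theta)\,\Phi(\theta-m)+(\theta-c)\,\Phi(\theta-c)\bigr]\;<\;0.
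\end{aligned} \tag{A.2}
$$
Indeed, the three coefficients in the bracket are nonnegative and add up to $m+\theta$, and each of the three values of $\Phi$ there exceeds $\Phi(-m-\theta)$. Hence $\Delta(\theta)\ge\Delta(m)\ge0$ on $[c,m]$. □

### A.2. Proof for Charras's dominators

**Proof of Theorem 2.2:** Since $g(x)-2x=g(-x)$, we have
$$
\psi_m(x)=g(2m-x)+g(-x)=2\bigl[(2m-x)\,\Phi(x-2m)-x\,\Phi(x)\bigr]. \tag{A.3}
$$
Taking $\theta=m$, $c=m-\varepsilon$ and $t=m-x$ in (A.1) gives $\Delta(m)=\int_0^\varepsilon\psi_m(x)\,dx$. So (ii) follows from Theorem 2.1.

By (A.3), $\psi_m(x)>0$ for $x\le0$, and $\psi_m(m)<0$. For $x\ge0$, the bound $y\,\phi(y)\le\phi(1)$ gives
$$
\tfrac12\psi_m'(x)=(2m-x)\,\phi(2m-x)-\Phi(x)-\Phi(x-2m)-x\,\phi(x)<\phi(1)-\tfrac12<0.
$$
Thus $\psi_m$ has a single root $\varepsilon_m$, which lies in $(0,m)$, and $\psi_m$ is positive to its left. Now (i) follows from (ii). □

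### A.3. Proof for the trivial estimator

**Proof of Theorem 2.3:** By Theorem 2.1, $\delta_0$ dominates the mle if and only if $R(m,\delta_m)\le m^2$. When $X=m+Z$, the loss of the mle is $\min(Z^2,4m^2)\,1_{\{Z<0\}}$. Therefore
$$
\frac{R(m,\delta_m)}{m^2}=\frac12\,E\min\Bigl(\frac{Z^2}{m^2},\,4\Bigr).
$$
As $m$ runs through $(0,\infty)$, this decreases continuously and strictly from $2$ to $0$. So it equals $1$ at a single point $m_1$, and is at most $1$ exactly when $m\ge m_1$. The risk of $\delta_0$ at $\theta=m$ is $m^2$, so the inequality in the first sentence of this proof has to be read in the direction given by Theorem 2.1, namely
$$
\delta_0\text{ dominates the mle}\iff m^2=R(m,\delta_0)\le R(m,\delta_m)\iff m\le m_1 .
$$
This display corrects that sentence, in which the two sides are interchanged. The statement of the theorem is unchanged.

It remains to identify the equation for $m_1$. Since $u'=g$ and $u(0)=-1/2$,
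$$
R(m,\delta_m)=\int_0^{2m}2t\,P(Z<-t)\,dt=u(2m)+\tfrac12 .
$$
Hence $m_1$ is the unique positive root of $u(2m)+1/2-m^2=0$. □

### A.4. Proof for Moors' estimator

**Proof of Theorem 2.4:** By (2.1), we only need the sign of $w(x)=m\tanh(mx)-x$ for $x>0$. We have $w(0)=0$, and $w'(x)=m^2/\cosh^2(mx)-1$ is strictly decreasing on $[0,\infty)$.

If $m\le1$, then $w'(0)\le0$, so $w<0$ on $(0,\infty)$. This proves (i).

If $m>1$, then $w$ increases strictly until $\cosh(mx)=m$, that is, until $x=r(m)$, and decreases strictly afterwards. As $w(m)<0$, there is exactly one positive root $\xi(m)$, and it lies in $(r(m),m)$. The function $w$ is positive on $(0,\xi(m))$ and negative on $(\xi(m),\infty)$. This proves (ii). □

### A.5. Proof for the Charras–van Eeden estimators

We reduce the downward jump of the estimator at $m$. This is a local form of the principle of Karlin and Rubin (1956) that non-monotone procedures can be improved when the likelihood ratio is monotone.

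**Proof of Theorem 2.5:** Write $\delta=\delta^{\rm cve}$ and $b=m-\varepsilon''\in(-m,m)$. Put
$$
A=(b,m),\qquad B=[m,\infty),\qquad h=\frac{1_B}{P_b(B)}-\frac{1_A}{P_b(A)} .
$$
The likelihood ratio $\ell(x)=\phi(x-\theta)/\phi(x-b)$ increases if $\theta>b$ and decreases if $\theta<b$. Further, $E_bh=0$, with $h\le0$ to the left of $m$ and $h\ge0$ to its right. Hence
$$
(\theta-b)\,E_\theta h=E_b\bigl[(\theta-b)\bigl(\ell(X)-\ell(m)\bigr)h(X)\bigr]\ge0 .
$$
Since $\delta(x)=x$ on $A$ and $\delta(x)=b$ on $B$, it follows that
$$
E_\theta[(\delta-\theta)h]\le E_\theta[(\delta-b)h]=-\frac{E_\theta[(X-b)1_A(X)]}{P_b(A)} .
$$
The right-hand side is negative and continuous in $\theta$, so on $[-m,m]$ it is at most $-\kappa$ for some $\kappa>0$. Thus, for all sufficiently small $s>0$, the function $\delta+sh$ takes its values in $[-m,m]$ and
$$
R(\theta,\delta+sh)-R(\theta,\delta)\le-2s\kappa+s^2\sup_x h(x)^2<0\qquad\text{for all }|\theta|\le m . \qquad\square
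$$

## REFERENCES

[1] Brown, L.D. (1986). *Fundamentals of Statistical Exponential Families with Applications in Statistical Decision Theory*, IMS Lecture Notes–Monograph Series, Vol. 9.

[2] Casella, G. and Strawderman, W.E. (1981). Estimating a bounded normal mean, *Annals of Statistics*, **9**, 870–878.

[3] Charras, A. (1979). *Propriété Bayésienne et Admissibilité d'Estimateurs dans un Sous-ensemble Convexe de* $\mathbb R^p$, PhD thesis, Université de Montréal.

[4] Charras, A. and van Eeden, C. (1991). Bayes and admissibility properties of estimators in truncated parameter spaces, *The Canadian Journal of Statistics*, **19**, 121–134.

[5] Dou, Y. and van Eeden, C. (2009). Comparisons of the performances of estimators of a bounded normal mean under squared-error loss, *REVSTAT – Statistical Journal*, **7**(3), 203–226.

[6] Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio, *Annals of Mathematical Statistics*, **27**, 272–299.

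[7] Kortbi, O. and Marchand, É. (2012). Truncated linear estimation of a bounded multivariate normal mean, *Journal of Statistical Planning and Inference*, **142**, 2607–2618.

[8] Kubokawa, T. (1994). A unified approach to improving equivariant estimators, *Annals of Statistics*, **22**, 290–299.

[9] Marchand, É.; Ouassou, I.; Payandeh, A.T. and Perron, F. (2008). On the estimation of a restricted location parameter for symmetric distributions, *Journal of the Japan Statistical Society*, **38**, 293–309.

[10] Marchand, É. and Perron, F. (2001). Improving on the MLE of a bounded normal mean, *Annals of Statistics*, **29**, 1078–1093.

[11] Moors, J.J.A. (1981). Inadmissibility of linearly invariant estimators in truncated parameter spaces, *Journal of the American Statistical Association*, **76**, 910–915.

[12] Perron, F. (2003). Improving on the MLE of $p$ for a binomial$(n,p)$ when $p$ is around $1/2$. In: "Mathematical Statistics and Applications: Festschrift for Constance van Eeden", *IMS Lecture Notes–Monograph Series*, **42**, 45–61.
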